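# Variable Selection in Model-Based Clustering When Missingness Depends on Both Value and Class Through Unknown Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering with data missing not at random usually requires a specified missingness mechanism, and the theory of variable selection covers only mechanisms driven by the latent class. We let each entry be missing with a probability that is an arbitrary unknown function of both its own value and the class. For every such mechanism, every number of clusters and every covariance structure, three relevant variables generically identify the clusters and the Bayes clustering rule. They also identify the Gaussian parameters of every variable that is correlated with another one within its class. We give the exact identified set for the remaining variables and show that two variables do not suffice. With unconstrained covariances, one exceptional null set serves all mechanisms at once. A minimum-distance procedure attains the parametric rate, although the mechanism may be discontinuous and may hide whole ranges of values. It recovers the number of clusters and the roles of all $D$ variables from order $\tau^{-2}\log D$ observations at signal strength $\tau$. The same order is necessary with complete and labelled data.

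## 1 Introduction

**Model-based Clustering.** A Gaussian mixture describes each cluster by a weight, a mean and a covariance matrix. In transcriptomics, whether a measurement is recorded can depend on its magnitude, and this dependence can differ between clusters. Each cluster is then distorted in its own unknown way. An apparent difference between clusters may come from the variables or merely from how they were recorded.

**Related Works on Variable Selection for Model-based Clustering.** Raftery and Dean [18] treated variable selection as model comparison. Maugis et al. [15] introduced the SRUW model of relevant, redundant and independent variables, and Celeux et al. [6] accelerated its selection by a penalized ranking. Ho et al. [11] combined SRUW with the MNARz mechanism, in which the nonignorable missingness depends only on the class. Their introduction describes the identifiable regime as one where the value or the class explains missingness, but not both. They examine value-dependent mechanisms only by simulation.

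**Handling Missing Data.** The closest work is that of Sportisse et al. [19]. They introduce missingness probabilities $\rho(\alpha_{kj}+\beta_{kj}y_j)$ with a specified link $\rho$, study their identifiability, and then concentrate on MNARz. Miao et al. [16] identify univariate normal mixtures under parametric mechanisms. Du Roy de Chaumaray and Marbac [9] avoid specifying a mechanism, but assume independence within classes and do not recover the complete-data distribution.

Without latent classes, self-masking can be handled by using other variables as instruments [5, 7]. Li et al. [14] do so under positivity and completeness. Their conditional independence assumption generally fails once a latent class also drives the mask. Bhattacharyya et al. [3] learn a single Gaussian under a known mechanism. More recent work excludes self-masking [20], studies $k$-means under magnitude-decaying missingness [10], or identifies whether the mechanism can be ignored [17].

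**Main Contribution.** We show that missingness may depend on value and class together, and that the form of this dependence need not be specified.

1. We characterize what the observed data identify under arbitrary measurable links (Theorems 1 and 2). Three relevant variables generically suffice for any number of clusters, and two do not (Proposition 1).
2. We obtain the parametric rate, and exact recovery of the number of clusters and the variable roles in high dimension (Theorem 3). The sample size has optimal order in the dimension and the signal strength (Proposition 2).

**Paper Organization.** Section 2 defines the model and Section 3 the procedure. Section 4 states the guarantees, Section 5 gives examples showing their sharpness, and Section 6 concludes. Complete proofs are in the supplementary material.

**Notation.** Let $[D]=\{1,\dots,D\}$, and let $y_A$ be the subvector indexed by $A\subseteq[D]$. Null sets are Lebesgue null sets. Functions that agree almost everywhere are identified, and a function is *non-null* if it is not zero almost everywhere.

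## 2 Background

**Gaussian Mixtures and Variable Roles.** The class $Z\in[K]$ has probabilities $\pi_k$. Given $Z=k$, the vector $Y\in\mathbb R^D$ has density $\phi_k=\mathcal N(\cdot\,;\mu_k,\Sigma_k)$, with $\Sigma_k$ positive definite. Write $\theta=(\pi_k,\mu_k,\Sigma_k)_k$, and let $\phi_{kA}$ be the marginal density on $A$. Variable $j$ is *isolated in class $k$* if row $j$ of $\Sigma_k$, or equivalently of $\Sigma_k^{-1}$, vanishes off the diagonal.

An SRUW model [15] partitions $[D]$ into relevant variables $S$, redundant variables $U$ and independent variables $W$. For some $R\subseteq S$,

$$\phi_k(y)=\mathcal N(y_S;\mu_k^S,\Sigma_k^S)\,\mathcal N(y_U;\beta_0+\beta^\top y_R,\Omega)\,\mathcal N(y_W;w,\Gamma),$$

where $\Gamma$ is diagonal. Its *signal strength* $\tau$ is the smallest of the following numbers:

- for each $j\in S$, the largest absolute coefficient of a monomial containing $y_j$ in the polynomials $\log(\phi_k/\phi_l)$;
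- for each $j\in R$, the number $\max_u|\beta_{ju}|$.

Thus $\tau>0$ means that neither $S$ nor $R$ has a superfluous element.

**Missingness by Value and Class.** Let $C_j=1$ if $Y_j$ is missing, and $C_j=0$ otherwise. We assume

$$\mathbb P(C=c\mid Y=y,Z=k)=\prod_{j=1}^D g_{kj}(y_j)^{1-c_j}\,\bigl(1-g_{kj}(y_j)\bigr)^{c_j},\tag{1}$$

where the *links* $g_{kj}:\mathbb R\to[0,1]$ are unknown measurable functions. Constant links give MNARz. Equation (1) also contains every mechanism in [19], as well as class-specific detection limits.

A *model* is a triple $m=(K,\theta,g)$. It is *proper* if all weights are positive and all links are non-null. The true model is always assumed proper, but competing models need not be. The marginal model on the variables $B$ is denoted by $m_B$.

We observe $X$, consisting of $C$ and the recorded entries of $Y$. Put

$$p_{kA}(y_A)=\pi_k\,\phi_{kA}(y_A)\prod_{j\in A}g_{kj}(y_j),\qquad p_A=\sum_{k=1}^K p_{kA}.\tag{2}$$

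The function $p_A$ is the density of $\mathbb P(Y_A\in\cdot\,,\,C_A=0)$, so the law of $X$ determines it. By inclusion–exclusion, the functions $p_{kA}$, with $p_{k\emptyset}=\pi_k$, determine the joint law of $(X,Z)$.

## 3 Our Proposal: Variable Selection Without a Specified Link

**A Discrepancy on Small Sets of Variables.** For a finite signed measure $\nu$ on $\mathbb R^A$, let

$$\|\nu\|_A^2=\iint e^{-\|x-x'\|_1}\,\nu(dx)\,\nu(dx').$$

From $N$ independent rows, form $\widehat P_A=N^{-1}\sum_n\mathbf 1\{C_{n,A}=0\}\,\delta_{Y_{n,A}}$. Fix a block size $d$ and a level $\delta\in(0,1)$, and set

$$\varepsilon=\frac{1+\sqrt{2\log(D^d/\delta)}}{\sqrt N}.$$

A model is *$M$-bounded* if all $|\mu_{kj}|\le M$ and every principal submatrix of every $\Sigma_k$ of order at most $d$ has its eigenvalues in $[1/M,M]$.

**Algorithm 1.**

- **Input:** the incomplete data and $d,M,\delta$.
- **Stage A (compatible models).** Form the set of $M$-bounded SRUW models, with any number of classes and any links, such that $\|p_A-\widehat P_A\|_A\le\varepsilon$ whenever $1\le|A|\le d$.
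- **Stage B (role assignment).** Choose a member $\widehat m$ for which $(K,-|W|,|S|,|R|)$ is lexicographically smallest.
- **Output:** $\widehat m$ and its role sets.

The procedure uses no imputation and needs no complete rows. It combines kernel minimum-distance fitting [4], the choice of the simplest model in a confidence set [8], and estimation from low-dimensional marginals [2].

## 4 Theoretical Properties

**Theorem 1 (Identifiability under every mechanism).** *Consider an SRUW model with $|S|\ge3$. Fix any $K$, positive weights, covariance matrices $\Sigma_k^S$, parameters $(\beta_0,\beta,\Omega,w,\Gamma)$ and non-null links. For almost every $(\mu_1^S,\dots,\mu_K^S)$, the following holds.*

*A model $m'$ with $K'\le K$ classes, not necessarily of SRUW form, gives the same law of $X$ if and only if $K'=K$ and, after relabelling, for every $k$:*

1. *$\pi'_k=\pi_k$, and the same variables are isolated in class $k$;*
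2. *the non-isolated variables have the same mean vector, covariance matrix and links in both models;*
3. *$g'_{kj}\phi'_{kj}=g_{kj}\phi_{kj}$ for every isolated variable $j$.*

*In particular, the law of $(X,Z)$, and hence the Bayes clustering rule, is identified.*

A class can always be split into copies, so $K$ is identified as the smallest number of classes compatible with the law of $X$. Theorem 1 covers common, diagonal and spherical covariances. Its null set may depend on the true links. For unconstrained covariances this dependence can be removed.

**Theorem 2 (One null set for all mechanisms).** *Fix $K$, an SRUW partition with $|S|\ge3$, and $(\beta,\Omega,\Gamma)$. For almost every $(\Sigma_1^S,\dots,\Sigma_K^S)$, the conclusion of Theorem 1 holds simultaneously for all positive weights, all means and all non-null links.*

Both proofs show that, for a triple $T\subseteq S$, every marginal model $m_B$ with $B\supseteq T$ is *regular with anchor $T$* (Definition 1 in Section C). For estimation we ask that this generic property hold uniformly over small blocks. Models carry the Euclidean topology in $\theta$ and the weak-* topology of $L^\infty$ in the links. The set of all links is compact and metrizable in this topology, so compactness imposes no smoothness.

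**Assumption 1.** Fix a compact family $\mathcal K$ of $M$-bounded regular models with $K$ classes and at most $d$ variables. In each member, the anchor consists of the first three variables, its $K$ Gaussian laws are distinct, and no variable is isolated in any class.

The true model is an $M$-bounded SRUW model with $K$ classes and $\min(2|S|,|S\cup U|)\le d$. There is a triple $T\subseteq S$ such that any two variables of $S\cup U$ lie in a block $B$ with $T\subseteq B\subseteq S\cup U$ and $m_B\in\mathcal K$, where $T$ is listed first.

Algorithm 1 does not know $K$, $T$ or $\mathcal K$. Two choices of $\mathcal K$ are immediate.

- *Any covariance structure.* Let $m_{S\cup U}$ be a fixed generic model from Theorem 1 with no isolated variable. Take $d\ge|S\cup U|$ and $\mathcal K=\{m_{S\cup U}\}$. The set $W$ may be arbitrarily large.
- *All mechanisms at once.* Take a compact set of Gaussian block parameters covered by Theorem 2, with no isolated variable. Combine it with all links satisfying $\int_{-M}^M g_{kj}\ge q>0$. Both $U$ and $W$ may be arbitrarily large, and the constants below depend on the mechanism only through $q$.

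**Theorem 3 (Parametric rate and selection consistency).** *Under Assumption 1, there are $c_0,c_1>0$, depending only on $(\mathcal K,d,M)$, such that the following holds with probability at least $1-\delta$. If $\varepsilon\le c_0$, then Algorithm 1 has an output, and every output satisfies $\widehat K=K$, $\widehat W=W$ and, after relabelling,*

$$\max_{k}\ \max_{i,j\in S\cup U}\Bigl(|\widehat\pi_k-\pi_k|+|\widehat\mu_{kj}-\mu_{kj}|+|\widehat\Sigma_{k,ij}-\Sigma_{k,ij}|\Bigr)\le c_1\varepsilon .$$

*If also $\varepsilon\le c_0\tau$, then $(\widehat S,\widehat R,\widehat U,\widehat W)=(S,R,U,W)$.*

**Corollary 1 (Clustering).** *Fix an $M$-bounded regular SRUW model, and take $d=D$ and $\delta=1/N$. Bin the recorded entries of a new row by a finite partition of $\mathbb R$, and assign the binned row to its most probable class under $\widehat m$. Up to relabelling, the error rate converges in probability to the Bayes rate for binned rows. Along refining partitions that generate the Borel sets, this rate tends to the Bayes rate for $X$.*

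**Proof sketch.** The links multiply each Gaussian by a product of univariate functions, so they cannot alter its pairwise interactions. We separate the classes first by these interactions and then by a three-way decomposition. Comparing a class with its version in which one variable is ignored reveals the conditional law of that variable. The main difficulty is to match classes between the two versions, which we do using Sard's theorem. For the rate, we show that the linearized problem is injective and has a left inverse up to a compact operator.

**Implications of the theorems.** For an isolated variable, the identified set consists exactly of the Gaussian densities that dominate $g_{kj}\phi_{kj}$. If $g_{kj}=\frac12\mathbf 1_{[0,1]}$, for example, it contains all nearby means and variances. No method can then distinguish an independent variable from an isolated relevant one, so Theorem 3 must exclude the latter.

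Redundant variables also acquire a use. Suppose the $\Sigma_k^S$ are diagonal and $\beta$ has no zero row or column. Then the non-isolated variables are exactly those in $R\cup U$. Discarding $U$ costs nothing for classifying complete rows, but under (1) it can destroy the identifiability of every cluster mean.

## 5 Examples

The examples below are exact constructions. We report no simulations.

**Proposition 1 (Two variables do not suffice, and the null set is needed).** *Let variable $i$ have the link $\eta\mathbf 1_{[0,1]}$ in every class, and let all other variables always be observed. In each case below, for small $\eta>0$, another model with $K$ classes has the same law of $X$ and a different law of $Y$.*

*(a) $D=2$, $K\ge2$, and $\theta$ ranges over a nonempty open set that contains common-covariance mixtures.*

*(b) $D\ge2$, $K=2$, and the covariance $\Sigma$ is common. With $A=[D]\setminus\{i\}$, the vector $(\mu_1-\mu_2)_A$ is nonzero and a multiple of $\Sigma_{Ai}$, while $\mu_1-\mu_2$ is not a multiple of $\Sigma e_i$.*

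In (b), all $D$ variables can be relevant.

**Proposition 2 (Optimal order).** *There are fixed $(\mathcal K,d,M)$ with the following property. For every $D\ge5$ and every small $\tau>0$, there are $D-3$ models satisfying Assumption 1 with signal strength $\tau$, such that any estimator of $S$ fails on one of them with probability at least*

$$1-\frac{N\tau^2/2+\log2}{\log(D-3)}.$$

*This holds even if all entries and all class labels are observed.*

## 6 Conclusion, Limitations and Perspectives

Gaussian model-based clustering tolerates unknown dependence of missingness on both value and class. For generic parameters, three relevant variables identify the clusters. Within-class correlation then gives estimation and variable selection at the complete-data orders.

The results rely on Gaussian classes and on the product form (1), which excludes direct dependence of one variable's missingness on another variable. The constants come from compactness and are not explicit. Algorithm 1 is a nonconvex problem, and we claim no efficient implementation. We do not classify models with $|S|\le2$ and $U\ne\emptyset$, and we leave open whether Theorem 2 has an analogue for a common covariance matrix.

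---

# Supplementary Materials

Section A explains the difficulties, Section B proves three general lemmas, Section C defines regularity, and Section D proves the main results.

## A More Details on Main Challenges and Contributions

**Separating the classes.** Under MNARz the recorded entries still follow a Gaussian mixture. Under (1) they do not, and they are also dependent within classes. Lemma 2 reduces this situation to the classical three-way uniqueness argument [1, 13], which we reprove in the form needed.

**Matching classes across patterns.** Using other variables as instruments [5, 7, 14] requires knowing which component of one pattern corresponds to which component of another. Proposition 1 shows that this matching can be ambiguous. Lemmas 6 and 7 remove the ambiguity generically.

**Rates with rough links.** Inverse bounds for parametric mixtures follow from compactness and first-order identifiability [12]. Here the nuisance parameter is infinite-dimensional, so injectivity of the derivative is not enough. Lemma 9 supplies the additional estimate, in the manner of Peetre's lemma from elliptic theory.

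## B Preliminary Lemmas

Call a function *finite-rank* if it is a finite sum of products $\prod_jf_j(y_j)$ of real measurable functions. By Fubini's theorem, these functions form the algebraic tensor product of the univariate function spaces. We may therefore apply linear functionals to one variable at a time. An *interaction form* is a polynomial $\sum_{i<j}c_{ij}y_iy_j$.

**Lemma 1 (Generic tilts).** *Let $E_1,\dots,E_s$ be finite-dimensional spaces of measurable functions of $x\in\mathbb R$, and let $v_1,\dots,v_s\in\mathbb R^n$ be distinct. For almost every $z\in\mathbb R^n$, the sum of the spaces $e^{x\,v_r\cdot z}E_r$ is direct.*

*Proof.* Let $(f_{rt})_{t\le n_r}$ be a basis of $E_r$, and put $\ell=\sum_r n_r$. Laplace expansion gives

$$\det\bigl[f_{rt}(x_h)e^{x_hv_r\cdot z}\bigr]_{h,(r,t)}=\sum_\alpha\pm\exp\Bigl(z\cdot\sum_hx_hv_{\alpha(h)}\Bigr)\prod_r\det\bigl[f_{rt}(x_h)\bigr]_{\alpha(h)=r,\ t\le n_r},$$

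where $\alpha$ ranges over the maps $[\ell]\to[s]$ with fibres of sizes $n_r$.

For almost every $(x_1,\dots,x_\ell)$, the vectors $\sum_hx_hv_{\alpha(h)}$ are distinct. Each small determinant is nonzero on a set of positive measure, by linear independence and induction on its order. Also, measurable functions are approximately continuous almost everywhere. We can thus choose the $x_h$ so that the vectors are distinct, some coefficient is nonzero, and every $f_{rt}$ is approximately continuous at every $x_h$.

The large determinant is then a nonzero analytic function of $z$, so it is nonzero almost everywhere. A linear relation that holds for almost every $x$ holds at each $x_h$. It is therefore trivial for such $z$. ∎

**Lemma 2 (Separation by interactions).** *If $Q_1,\dots,Q_s$ are distinct interaction forms, the $F_r$ are finite-rank, and $\sum_re^{Q_r}F_r=0$, then every $F_r=0$.*

*Proof.* We use induction on the dimension. In dimension one there is only one form. Otherwise write $y=(x,z)$ and $Q_r=x\,v_r\cdot z+\widetilde Q_r(z)$. For each distinct value $v$, put

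$$G_v(x,z)=\sum_{r:\,v_r=v}e^{\widetilde Q_r(z)}F_r(x,z).$$

As $z$ varies, $G_v(\cdot,z)$ stays in a fixed finite-dimensional space. Since $\sum_ve^{x\,v\cdot z}G_v=0$, Lemma 1 gives $G_v=0$. The forms $\widetilde Q_r$ occurring in $G_v$ are distinct, so the induction hypothesis applies for almost every $x$. ∎

**Lemma 3 (Lifting directions).** *Let $\mathcal Z\subseteq\mathbb R^n\times\mathbb R^{n'}$ be the common zero set of countably many smooth functions $F_a$. For almost every $t\in\mathbb R^n$, the following holds. At each $(t,x)\in\mathcal Z$ and for each $\dot t\in\mathbb R^n$, there is $\dot x$ with $dF_a(t,x)(\dot t,\dot x)=0$ for all $a$.*

*Proof.* For a finite, possibly empty, index set $J$, let $\mathcal M_J$ be the manifold on which the $F_a$, $a\in J$, vanish and have independent differentials. By Sard's theorem, the critical values of the smooth projection $\mathcal M_J\to\mathbb R^n$ form a null set. Take $t$ outside all these sets.

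At $(t,x)\in\mathcal Z$, choose $J$ so that $(dF_a)_{a\in J}$ is a basis of the span of all the differentials. The tangent space of $\mathcal M_J$ at this point is their common kernel, and it projects onto $\mathbb R^n$. ∎

## C Regularity Assumptions for Main Theoretical Results

Put $\Psi_k^A=(\Sigma_{k,AA})^{-1}$ and $b_k^A=\Psi_k^A\mu_{k,A}$. Then

$$p_{kA}=e^{Q_{kA}}\prod_{j\in A}u^A_{kj}(y_j),\qquad Q_{kA}=-\sum_{i<j}\Psi^A_{k,ij}y_iy_j,$$

where $u^A_{kj}(x)$ is a constant multiple of $g_{kj}(x)\exp(-\Psi^A_{k,jj}x^2/2+b^A_{kj}x)$. The classes sharing one form $Q_{kA}$ constitute an *$A$-group*.

For $i\in B$, $A=B\setminus\{i\}$ and $z=y_A$, the conditional density in class $k$ is

$$\phi_k(y_i\mid z)=\sqrt{\frac{\psi_k}{2\pi}}\exp\Bigl(-\frac{\psi_ky_i^2}{2}+y_i(b_k+\gamma_k\cdot z)-\frac{(b_k+\gamma_k\cdot z)^2}{2\psi_k}\Bigr),\tag{3}$$

with $\psi_k=\Psi^B_{k,ii}$, $b_k=b^B_{ki}$ and $\gamma_k=-\Psi^B_{k,Ai}$. Variable $i$ is isolated in class $k$ of $m_B$ exactly when $\gamma_k=0$.

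**Definition 1.** A proper model on $B$ is *regular with anchor $T\subseteq B$*, where $|T|=3$, if the following hold.

- **(R1)** Let $A$ be $B$ or any $B\setminus\{i\}$. For each $j\in T\cap A$ and each $A$-group $I$, the functions $x^ru^A_{kj}(x)$, with $k\in I$ and $r=0,1,2$, are linearly independent.
- **(R2)** Let $A=B\setminus\{i\}$ for any $i\in B$. If univariate polynomials $r_k$ of degree at most two satisfy

$$\sum_kp_{kA}(z)\,e^{r_k(\gamma_k\cdot z)}=\sum_kp_{kA}(z),\tag{4}$$

then $r_k(\gamma_k\cdot z)\equiv0$ for every $k$.

**Lemma 4.** *In a proper model, suppose that for some $j\in A$ and each $A$-group $I$, the functions $x^ru^A_{kj}$, with $k\in I$ and $0\le r\le n$, are independent. If $\sum_kP_k\,p_{kA}=0$ for polynomials $P_k$ of degree at most $n$, then every $P_k=0$.*

*Proof.* Lemma 2 splits the relation by groups. Fixing all variables except $j$ and using independence gives $P_kp_{kA}=0$. Hence $P_k$ vanishes on a set of positive measure. ∎

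## D Proof of Main Results

### D.1 Proof of Theorem 1

The theorem follows from the next two lemmas with $B=[D]$.

**Lemma 5.** *Let $m$ be regular on $B$. If $m'$ has $K'\le K$ classes and $p'_A=p_A$ for all nonempty $A\subseteq B$, then $K'=K$ and conditions 1–3 of Theorem 1 hold after relabelling. Conversely, those conditions imply $p'_{kA}=p_{kA}$ for all $k$ and $A$.*

*Proof.* The converse is immediate from (2). For the direct part, write $T=\{1,2,3\}$ and omit the superscript $B$.

*Step 1: separating the classes.* Let $I$ be a $B$-group, and let $I'$ be the set of classes of $m'$ with the same interaction form. Lemma 2 gives

$$\sum_{k\in I}u_{k1}\otimes v_k=\sum_{l\in I'}u'_{l1}\otimes v'_l,\qquad v_k=\bigotimes_{j\ne1}u_{kj},\quad v'_l=\bigotimes_{j\ne1}u'_{lj}.$$

By (R1), both families $(u_{k1})_{k\in I}$ and $(v_k)_{k\in I}$ are independent. Applying functionals dual to the $u_{k1}$ places every $v_k$ in the span of the $v'_l$. Thus $|I'|\ge|I|$.

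The sets $I'$ are disjoint and $K'\le K$. Hence $K'=K$, $|I'|=|I|$, and the $v'_l$ form a basis of the span of the $v_k$.

Write $v'_l=\sum_ka_kv_k$, and view both sides as two-way tensors, with variable 2 against the others. By (R1) in variables 2 and 3, the right side has rank equal to the number of nonzero $a_k$. The left side has rank one. So each $v'_l$ is a multiple of a single $v_k$, and this correspondence is a bijection. Comparing coefficients and relabelling gives

$$p'_{kB}=p_{kB},\qquad Q'_{kB}=Q_{kB}\qquad\text{for all }k.$$

*Step 2: removing the links.* Fix $i$ and put $A=B\setminus\{i\}$. By Step 1, $\gamma'_k=\gamma_k$ and

$$p'_{kA}(z)\,g'_{ki}(y_i)\,\phi'_k(y_i\mid z)=p_{kA}(z)\,g_{ki}(y_i)\,\phi_k(y_i\mid z).\tag{5}$$

Choose $y_i$ with $g_{ki}(y_i)>0$ at which (5) holds for almost every $z$. By (3), $p'_{kA}=p_{kA}e^{r_k(\gamma_k\cdot z)}$, where

$$r_k(t)=\frac{(b'_k+t)^2}{2\psi'_k}-\frac{(b_k+t)^2}{2\psi_k}+\text{constant}.$$

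Since $p'_A=p_A$, (R2) gives $r_k(\gamma_k\cdot z)\equiv0$. In particular $p'_{kA}=p_{kA}$.

If $\gamma_k\ne0$, then $r_k$ is the zero polynomial. So $\psi'_k=\psi_k$ and $b'_k=b_k$, and (5) gives $g'_{ki}=g_{ki}$. If $\gamma_k=0$, then $i$ is isolated in both models, and (5) gives condition 3.

The non-isolated variables therefore have the same precision matrix, linear coefficients and links in both models, which is condition 2. Finally, $p'_{kB}=p_{kB}$ gives $\pi'_k=\pi_k$. ∎

**Lemma 6.** *In the setting of Theorem 1, fix a triple $T\subseteq S$. For almost every choice of the relevant means, every $m_B$ with $B\supseteq T$ is regular.*

*Proof.* For $j\in S$, moving $\mu_k^S$ in the direction $\Sigma_k^Se_j$ moves the full mean $\mu_k$ in the direction $\Sigma_ke_j$. For every $A\ni j$, the resulting derivatives are

$$\dot b_k^A=e_j,\qquad \dot p_{kA}=(y_j-\mu_{kj})\,p_{kA},\tag{6}$$

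and the other classes do not move.

*Condition (R1).* For $j\in T\cap A$, (6) shows that $(b^A_{kj})_{k\in[K]}$ is a surjective affine function of the means. Apply Lemma 1 with $v_k=e_k\in\mathbb R^K$, once for each polynomial degree. For almost all means, all the functions $x^ru^A_{kj}$, with $k\in[K]$ and $r\ge0$, are independent. This gives (R1). By Lemma 4, the $p_{kA}$ are also independent over the field $\mathbb F$ of rational functions of $y_A$.

*Condition (R2).* Fix $B$ and $i$, and label two elements of $T\setminus\{i\}$ as 1 and 2. Equation (4) is equivalent to equality of the integrals of its two sides over all bounded rational boxes. These are countably many smooth equations in the means $t$ and the coefficients $x$ of the $r_k$. The vectors $\gamma_k$ do not depend on the means.

Take means satisfying both the preceding paragraph and Lemma 3. Take any solution of (4), and put $q_k=p_{kA}e^{r_k(\gamma_k\cdot z)}$. Fix $k$, and lift the directions (6) for $j=1,2$. This gives univariate polynomials $f_{jl}$ such that

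$$(z_j-\mu_{kj})(q_k-p_{kA})+\sum_{l=1}^Kf_{jl}(\gamma_l\cdot z)\,q_l=0,\qquad j=1,2.\tag{7}$$

Such relations exist for every $k$, so every $p_{kA}$ lies in the $\mathbb F$-span of $q_1,\dots,q_K$. The $q_l$ are therefore independent over $\mathbb F$. Eliminating $q_k-p_{kA}$ from (7) yields

$$(z_2-\mu_{k2})f_{1l}(\gamma_l\cdot z)=(z_1-\mu_{k1})f_{2l}(\gamma_l\cdot z)\qquad\text{for all }l.$$

Suppose the two sides are nonzero. Then $f_{1l}(\gamma_l\cdot z)$ is a nonzero polynomial vanishing on the hyperplane $z_1=\mu_{k1}$. This forces $\gamma_l$ to be a nonzero multiple of $e_1$. By symmetry it is also a multiple of $e_2$, which is impossible.

Thus the sum in (7) vanishes and $q_k=p_{kA}$. The polynomial $r_k(\gamma_k\cdot z)$ vanishes on a set of positive measure, and hence identically. ∎

### D.2 Proof of Theorem 2

By Lemma 5, it suffices to prove the following.

**Lemma 7.** *In the setting of Theorem 2, fix a triple $T\subseteq S$. For almost all covariances, every $m_B$ with $B\supseteq T$ is regular for all positive weights, all mean vectors in $\mathbb R^D$ and all non-null links.*

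*Proof.* Use the entries of the matrices $(\Sigma_k^S)^{-1}$ as coordinates. Inversion preserves null sets. For distinct $j,j'\in T$, adding $t$ to the symmetric entry $(j,j')$ multiplies the centred density of class $k$ by a constant times $e^{-ty_jy_{j'}}$. For every $A\supseteq\{j,j'\}$, this adds $t$ to $\Psi^A_{k,jj'}$ and changes no other entry of $\Psi^A_k$. We say that these entries can be *translated freely*.

Almost everywhere, therefore, the $K$ numbers $\Psi^A_{k,jj'}$ are distinct for all such $A,j,j'$. Every group occurring in (R1) is then a singleton, and (R1) holds because the links are non-null.

Suppose that (4) holds. Its right side has $K$ nonzero terms with distinct interaction forms. By Lemma 2, there is a permutation $\sigma$ such that

$$p_{kA}e^{r_k(\gamma_k\cdot z)}=p_{\sigma(k)A},\qquad \Psi^A_{k,jj'}-\Psi^A_{\sigma(k),jj'}=2a_k\gamma_{kj}\gamma_{kj'}\quad(j\ne j'),\tag{8}$$

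where $a_k$ is the quadratic coefficient of $r_k$. If $\sigma$ is the identity, (R2) follows. We show that any other $\sigma$ confines the covariances to a fixed null set.

*Case $i\notin T$.* If $\sigma(k)\ne k$, then (8) places the three off-diagonal $T$-entries of $\Psi^A_{\sigma(k)}$ on a line determined by $\Sigma_k$. These entries can be translated freely, so this is a null condition.

*Case $T=\{i,j,j'\}$.* By free translation, almost everywhere the numbers $\gamma_{kj},\gamma_{kj'}$ are nonzero and the ratios $\kappa_k=\gamma_{kj}/\gamma_{kj'}$ are distinct. Let $O$ be a nontrivial cycle of $\sigma$. Iterating (8) around $O$ shows that $\sum_{k\in O}r_k(\gamma_k\cdot z)$ vanishes on a set of positive measure, and hence identically. Its coefficient of $z_j^2$ gives $\sum_{k\in O}a_k\gamma_{kj}^2=0$. By (8),

$$\sum_{k\in O}\bigl(\kappa_k-\kappa_{\sigma^{-1}(k)}\bigr)\Psi^A_{k,jj'}=0.$$

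The coefficients are nonzero, and each $\Psi^A_{k,jj'}$ can be translated without changing any $\kappa_l$. This too is a null condition.

Only finitely many conditions have been excluded, and they involve only the covariances. ∎

### D.3 Proof of Theorem 3

For models on $B$, write $\operatorname{dist}(m,m')=\max_{\emptyset\ne A\subseteq B}\|p_A-p'_A\|_A$.

The kernel $e^{-|x-x'|}$ has the Sobolev space $H=H^1(\mathbb R)$ as its reproducing kernel Hilbert space, and $\|\cdot\|_A$ is the dual norm of $\bigotimes_{j\in A}H$. We use three properties of this norm.

- **(N1)** The norm of a tensor product is the product of the norms. Testing some of the variables against a fixed function in $C_c^\infty$ is a bounded operation.
- **(N2)** Multiplication by $F\in C_c^\infty(\mathbb R^A)$ is bounded. By Leibniz's rule, its norm is controlled by the suprema of the derivatives of $F$ of order at most $|A|$.
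- **(N3)** If uniformly bounded functions with a common integrable envelope converge weak-*, they converge in $\|\cdot\|_A$. This follows from dominated convergence in the double integral defining the norm.

By (N3), the inclusion $L^\infty(J)\to H^*$ is compact for compact $J$. Also, $m\mapsto p_A$ is continuous, because products of links in different variables converge weak-* when their factors do.

**Lemma 8 (The derivative is injective).** *Let a proper model on $B$ satisfy (R1) and have no isolated variable. Suppose a direction $\dot\theta$, with the $\dot\pi_k$ unconstrained, and measurable link directions $h_{kj}$ make the first variation of every $p_A$, $A\neq\emptyset$, vanish. Then $\dot\theta=0$ and $h=0$.*

*Proof.* Let $s_{kA}$ be the derivative of $\log(\pi_k\phi_{kA})$, which is a polynomial of degree at most two. Write

$$s_{kB}=\sum_{i<j}c_{kij}y_iy_j+\sum_j\tilde s_{kj}(y_j).$$

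Write $u_{kj}=u^B_{kj}=w_{kj}g_{kj}$, where $w_{kj}>0$ is the Gaussian factor, and put $v_{kj}=w_{kj}h_{kj}+\tilde s_{kj}u_{kj}$. By Lemma 2, each $B$-group $I$ satisfies

$$\sum_{k\in I}\Bigl[\sum_{i<j}c_{kij}y_iy_j\prod_lu_{kl}+\sum_jv_{kj}\prod_{l\ne j}u_{kl}\Bigr]=0.\tag{9}$$

Fix $k\in I$. For each variable $l$, choose linear functionals $(\lambda_l,\tilde\lambda_l)$ dual to the pair $(u_{kl},xu_{kl})$. For $l\in T$, (R1) lets us also make both vanish on $u_{k'l}$ and $xu_{k'l}$ for all other $k'\in I$. Each term of (9) has at most one factor $v$. So applying these functionals in two anchor variables removes every other class.

Apply $\tilde\lambda$ in variables $i,j$ and $\lambda$ elsewhere. This gives $c_{kij}=0$. Next apply $\lambda$ in every variable except $j$. This gives $v_{kj}=\eta_{kj}u_{kj}$, with constants satisfying $\sum_j\eta_{kj}=0$. Hence $h_{kj}=\rho_{kj}g_{kj}$ for the polynomials $\rho_{kj}=\eta_{kj}-\tilde s_{kj}$, and

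$$s_{kB}+\sum_{j\in B}\rho_{kj}=0.\tag{10}$$

For $A=B\setminus\{i\}$, the first variation of $p_A$ is $\sum_k(s_{kA}+\sum_{j\in A}\rho_{kj})p_{kA}$. By Lemma 4, each bracket vanishes. Subtracting from (10) shows that the derivative of $\log\phi_k(y_i\mid z)$ is $-\rho_{ki}(y_i)$, which does not depend on $z$.

In (3) we have $\dot\gamma_k=0$ and $\gamma_k\ne0$. Therefore $1/\psi_k$ and $b_k/\psi_k$ have zero derivative, and so $\rho_{ki}=0$. This holds for every $i$. Thus $h=0$, and (10) gives $s_{kB}=0$ for all $k$, which means $\dot\theta=0$. ∎

**Lemma 9 (Local inverse bound).** *Every regular model $m_0$ without isolated variables has a neighbourhood and a constant $L$ such that $|\theta-\theta'|\le L\operatorname{dist}(m,m')$ for all $m,m'$ in that neighbourhood.*

*Proof.* *Step 1: localization.* At $m_0$, for $j\in B$, let $G_j(x)$ be the Gram matrix in $L^2(\mathbb R^{B\setminus\{j\}})$ of the functions

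$$z\mapsto\phi_{kB}(x,z)\prod_{i\ne j}g_{ki}(z_i),\qquad k\in[K],$$

where $x$ is the value of variable $j$. Its entries are analytic in $x$.

Suppose $\det G_j\equiv0$, and choose a nonzero kernel vector $a(x)$ measurably. Then $\sum_ka_k(x)\phi_{kB}(x,z)\prod_{i\ne j}g_{ki}(z_i)=0$. Lemma 2, followed by (R1) in an anchor variable other than $j$, forces $a=0$ almost everywhere. This contradiction shows that the zeros of $\det G_j$ are discrete.

Treat the variables one at a time. At variable $j$, replace every $g_{kj}$ by $\omega_jg_{kj}$. Here $\omega_j$ is smooth, $0\le\omega_j\le1$, and its support $J_j$ is compact and avoids the zeros of the current $\det G_j$. This does not change $G_j$.

Such cutoffs can be chosen to tend to 1 almost everywhere. The other matrices $G_i$ then converge locally uniformly, and the Gram matrices of the families in (R1) converge. We can therefore choose $\omega_j$ to preserve properness, (R1), and invertibility of $G_i$ on $J_i$ for every variable $i$ already treated.

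The final links $\tilde g$ satisfy (R1), and each $G_j$ is invertible throughout $J_j$.

*Step 2: the derivative is bounded below.* Let $\nu_{kj}$ range over the closed subspace of $H^*$ of distributions supported in $J_j$. Define

$$\Phi(\theta,\nu)=\Bigl(\sum_k\pi_k\phi_{kA}\bigotimes_{j\in A}\nu_{kj}\Bigr)_{\emptyset\ne A\subseteq B}.$$

The densities may be multiplied by a fixed cutoff equal to 1 near $\prod_{j\in A}J_j$. So (N1) and (N2) show that $\Phi$ is continuously differentiable. Let $\Lambda$ be its derivative at $(\theta_0,\tilde g)$.

Fix $j$. By Step 1 and compactness of $J_j$, there are finitely many $\chi_s\in C_c^\infty(\mathbb R^{B\setminus\{j\}})$ for which the smooth matrix

$$V_{sk}(x)=\pi_k\int\chi_s(z)\,\phi_{kB}(x,z)\prod_{i\ne j}\tilde g_{ki}(z_i)\,dz$$

has rank $K$ near $J_j$. For $v=(\dot\theta,h)$, test the $B$-component of $\Lambda v$ against $\chi_s$ in all variables except $j$. The result is

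$$\sum_kV_{sk}h_{kj}+\sum_k\tilde g_{kj}\,e_{sk}.$$

Here $e_{sk}(x)$ collects the contributions of $\dot\theta$ and of the $h_{ki}$ with $i\ne j$. Each such $h_{ki}$ is tested against a smooth function whose $H$-norm is bounded uniformly for $x\in J_j$. Thus $e_{sk}$ is linear in $v$, and $\sup_{J_j}|e_{sk}|$ is at most a constant times $\|v\|$.

Multiplying by the smooth left inverse $(V^\top V)^{-1}V^\top$ gives

$$(h_{kj})_k=\mathcal A_j\Lambda v+\mathcal B_jv,\tag{11}$$

where $\mathcal A_j$ is bounded and $\mathcal B_j$ is bounded into $L^\infty(J_j)^K$. By (N3), $\mathcal B_j$ is compact as a map into $(H^*)^K$.

Suppose unit vectors $v_n$ satisfy $\Lambda v_n\to0$. The components $\dot\theta_n$ are finite-dimensional, so (11) gives a subsequence converging to a unit vector $v$ with $\Lambda v=0$. By (11) again, its link directions are bounded functions. Lemma 8, applied with the links $\tilde g$, gives $v=0$, a contradiction. Hence $\|\Lambda v\|\ge2c\|v\|$ for some $c>0$ and all $v$.

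*Step 3: conclusion.* By continuity of the derivative, $\|\Phi(a)-\Phi(a')\|\ge c\|a-a'\|$ on a ball around $(\theta_0,\tilde g)$. The map $m\mapsto(\theta,\omega g)$ is continuous by (N3), and

$$\Phi(\theta,\omega g)=\Bigl(p_A\prod_{j\in A}\omega_j\Bigr)_A.$$

Property (N2) now gives the claim. ∎

**Lemma 10 (Uniform inverse bound).** *There are $c,L>0$, depending only on $(\mathcal K,d,M)$, with the following property. Let $m\in\mathcal K$, and let $m'$ be an $M$-bounded model on the same variables with at most $K$ classes. If $\operatorname{dist}(m,m')\le c$, then $m'$ has $K$ classes of positive weight and, after relabelling, $|\theta-\theta'|\le L\operatorname{dist}(m,m')$.*

*Proof.* Otherwise take counterexamples $(m_n,m'_n)$ for $c=1/n$ and $L=n$. Add classes of weight zero so that $m'_n$ has $K$ classes. By compactness, pass to a subsequence of fixed dimension with $m_n\to m\in\mathcal K$ and $m'_n\to m'$.

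Continuity gives $\operatorname{dist}(m,m')=0$. Since $m$ has no isolated variable, Lemma 5 gives $m'=m$ after relabelling. For large $n$, all weights of $m'_n$ are then positive, and both models lie in the neighbourhood given by Lemma 9. This is a contradiction. ∎

**Proof of Theorem 3.**

*Concentration.* The measure $\widehat P_A$ averages $N$ independent Hilbert-space elements of norm at most one and mean $p_A$. Hence $\mathbb E\|\widehat P_A-p_A\|_A\le N^{-1/2}$. Changing one row changes this norm by at most $2/N$. McDiarmid's bounded differences inequality gives

$$\mathbb P\bigl(\|\widehat P_A-p_A\|_A>N^{-1/2}+s\bigr)\le e^{-Ns^2/2}.$$

There are at most $D^d$ sets $A$. So the true model passes Stage A with probability at least $1-\delta$. We work on this event and take $c_0$ small enough for the steps below.

*Number of classes and parameters.* Stage B gives $\widehat K\le K$. Also $\operatorname{dist}(\widehat m_B,m_B)\le2\varepsilon$ for every block in Assumption 1. Lemma 10 gives $\widehat K=K$ and parameter error at most $2L\varepsilon$ on each block, after some relabelling.

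By compactness of $\mathcal K$, the Gaussian parameters of the classes on $T$ are uniformly separated. Every block contains $T$, so the relabelling is the same for all blocks. The blocks cover all pairs in $S\cup U$, which proves the stated bound.

*Independent variables.* By compactness, each variable of a block has a class-1 covariance with some other variable that is uniformly bounded away from zero. It is therefore not isolated in class 1 of $\widehat m$. Hence $\widehat W\subseteq W$. Stage B gives $|\widehat W|\ge|W|$, so $\widehat W=W$.

*Relevant variables.* Stage B now gives $|\widehat S|\le|S|$. The set $A=S\cup\widehat S$ lies in $S\cup U$ and has at most $d$ elements. Suppose $j\in S\setminus\widehat S$.

In the true model, $\log(\phi_{kA}/\phi_{lA})=\log(\phi_k/\phi_l)$. For some $k,l$, this polynomial has a monomial containing $y_j$ with coefficient of size at least $\tau$. In the fitted model that coefficient is zero. These coefficients are Lipschitz functions of the $M$-bounded means and covariances on $A$. Thus $\tau$ is at most a constant times $\varepsilon$, which contradicts $\varepsilon\le c_0\tau$. Therefore $\widehat S=S$ and $\widehat U=U$.

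*Regressors.* Stage B gives $|\widehat R|\le|R|$. For $u\in U$, the set $S\cup\{u\}$ has at most $d$ elements. The coefficients of the regression of $Y_u$ on $Y_S$ are Lipschitz functions of its covariance matrix. The same argument gives $R\subseteq\widehat R$, so $\widehat R=R$. ∎

### D.4 Proof of Corollary 1

With probability at least $1-1/N$, we have $\widehat K\le K$ and $\operatorname{dist}(\widehat m,m)\le2\varepsilon$, and $\varepsilon\to0$. Any sequence of $M$-bounded models with these properties, padded to $K$ classes, has convergent subsequences. By Lemma 5, every limit has the same $p_{kA}$ as $m$ after relabelling.

By (2) and inclusion–exclusion, the joint probability of a class and a binned row is continuous in the model. These finitely many probabilities therefore converge to their true values. So the plug-in error rate converges to the Bayes rate for binned rows. The last assertion follows from martingale convergence of the posterior class probabilities. ∎

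### D.5 Proof of Propositions 1 and 2

**Proof of Proposition 1.** Put $A=[D]\setminus\{i\}$. These variables are always observed, so $p_A$ and $p_{[D]}$ determine the law of $X$. Keep all weights, all marginals on $A$, and all classes after the first two. For $\{k,l\}=\{1,2\}$, give class $k$ the conditional density (3) with parameters $(\psi',b',\gamma_l)$, chosen so that

$$\phi_{kA}(z)\,e^{-(b'+\gamma_l\cdot z)^2/(2\psi')}\ \propto\ \phi_{lA}(z)\,e^{-(b_l+\gamma_l\cdot z)^2/(2\psi_l)}.\tag{12}$$

In case (a), $z$ is scalar. Matching quadratic terms requires

$$\gamma_l^2/\psi'=\gamma_l^2/\psi_l+1/\Sigma_{l,AA}-1/\Sigma_{k,AA}.$$

This has a solution $\psi'>0$ near any common covariance with nonzero correlation. Then $b'$ matches the linear terms. We take a small neighbourhood of such a mixture in which the marginals on $A$ are distinct and $\phi_1/\phi_2$ depends on $z$.

In case (b), take $\psi'=\psi_l$. Since $\gamma_l=\psi_l\Sigma_{AA}^{-1}\Sigma_{Ai}$, the function $\log(\phi_{kA}/\phi_{lA})$ is affine in $\gamma_l\cdot z$. So a suitable $b'$ solves (12).

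By (3) and (12), the ratio $\pi_l\phi_l/(\pi_k\phi'_k)$ is a continuous function of $y_i$ alone. Define $g'_{ki}$ as this ratio times $\eta\mathbf 1_{[0,1]}$. It is at most 1 for small $\eta$, locally uniformly in $\theta$. Then $p'_{kA}=p_{kA}$ and $p'_{k[D]}=p_{l[D]}$, so the observed laws agree.

Distinct Gaussian densities are linearly independent [21], and the class marginals on $A$ are distinct. Equality of the laws of $Y$ would therefore force $\phi'_k=\phi_k$. Then $\phi_1/\phi_2$ would depend on $y_i$ alone, which is excluded in both cases. ∎

**Proof of Proposition 2.** Take two equally likely classes and let all links equal 1. Let $Y_T$, with $T=\{1,2,3\}$, be centred in both classes. For $u\ge4$, let $Y_u=Y_1+Y_2+Y_3+\xi_u$, with independent standard normal $\xi_u$. Choose distinct covariances on $T$, with no zero entries, outside the null set of Lemma 7 for five variables.

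For $u\ge4$, define model $m^{(u)}$ by adding $\tau$ to $Y_u$ in class 1. It has $S=T\cup\{u\}$ and $R=T$, and its signal strength is $\tau$ when $\tau$ is small.

All five-variable blocks containing $T$ have the same covariances. By Lemma 7 they are regular for all means. Allowing shifts in $[0,1]$ gives a fixed compact family $\mathcal K$, and Assumption 1 holds with $d=8$ and a fixed $M$.

The Kullback–Leibler divergence between the laws of $(Y,Z)$ under any two of these models is $\tau^2/2$. Fano's inequality for $D-3$ hypotheses gives the stated bound. ∎
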